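\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\renewcommand{\a}{\mathbf{a}}
\renewcommand{\b}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A short proof of recovery for ITALE]{A short proof of the recovery guarantee for Iterative Alpha Expansion}
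\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Xu and Fan that Iterative Alpha Expansion recovers a gradient-sparse signal on a general graph from noisy linear measurements, under a cut-restricted isometry property. The original argument couples a recursion for the sparsity of the iterates with a second recursion for their error. We replace both by one inequality for one scalar. This is possible because of an inner-product bound that is linear, rather than quadratic, in the isometry constant. The proof is self-contained, treats exact and robust recovery together, covers the full range of parameters, and gives explicit constants.
\end{abstract}

\maketitle

\section{Introduction}

Let $\x_* \in \R^p$ be a signal on the vertices of a graph $G=(V,E)$, and suppose that we are given
\[\y=\A\x_*+\e \in \R^n.\]
The signal is gradient-sparse if the number of edges across which it changes value,
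\[\|\nabla \x_*\|_0 \equiv \#\{(i,j) \in E: x_{*,i} \neq x_{*,j}\},\]
is small. Xu and Fan \cite{xufan} estimate such signals by Iterative Alpha Expansion (ITALE). This method alternates a gradient step with approximate $\ell_0$-penalized denoising, and lowers the penalty $\lambda_k$ geometrically. Their main result \cite[Theorem 3.5]{xufan} says that, under a cut-restricted isometry property (cRIP), a suitable iterate has error at most a constant times the sum of the measurement and approximation errors. Its noiseless counterpart \cite[Theorem 3.4]{xufan} gives linear convergence and exact recovery. For Gaussian $\A$ and gradient-sparsity $s$, they show that the hypothesis holds with high probability once $n \gtrsim s\log(1+|E|/s)$, on every connected graph.

Several related methods have been analyzed. The denoiser is that of \cite{boykovetal}, whose statistical properties were studied in \cite{fanguan}, and an earlier iteration with a jump penalty for indirect measurements appears in \cite{weinmannstorath}. Iterative Hard Thresholding (IHT) and its generalizations have short convergence proofs \cite{blumensathdavies,foucart,traonmilinetal}, but there the iterates are sparse by construction. The same is true of the tree-projected method of \cite{xufannegahban}. Hard thresholding at a decreasing level is treated in \cite{jiaoetal,ndaoud}, where the denoiser acts on each coordinate separately. We know of no proof of the ITALE guarantee other than the original one.

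The difficulty is that the new iterate $\x_{k+1}$ is not known in advance to be gradient-sparse, so the isometry constant $\tau$ that applies to it may be large. Write $\u$ and $\v$ for the new and old errors. The usual estimate
\begin{equation}\label{eq:usual}
\langle \u,\v\rangle-\langle \A\u,\A\v\rangle \leq (2\tau+\tau^2)\|\u\|_2\|\v\|_2
\end{equation}
gives a contraction for small $\tau$, but it grows too fast in $\tau$ for the penalty to absorb it. Accordingly, \cite{xufan} first bounds $\|\nabla\x_{k+1}\|_0$ by a separate, cruder argument, and only then applies (\ref{eq:usual}). We use instead
\begin{equation}\label{eq:key}
\langle \u,\v\rangle-\langle \A\u,\A\v\rangle \leq \tau\,\|\u\|_2\big(\|\v\|_2+\|\A\v\|_2\big),
\end{equation}
which comes from factoring $1-\sigma^2=(1-\sigma)(1+\sigma)$ for each singular value $\sigma$. The last factor in (\ref{eq:key}) involves only the old iterate, which is already under control. The unknown $\tau$ enters linearly, and the penalty absorbs it with no loss in the contraction factor. This shortens the proof in three ways:
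\begin{itemize}
\item The two coupled recursions become one inequality for one scalar, which is essentially the penalized error $\|\x_k-\x_*\|_2^2+2\lambda_k\|\nabla\x_k\|_0$.
\item No partitions, common refinements or projections are needed, and neither is the tangent-line estimate used in \cite{xufan} to solve the sparsity recursion.
\item The induction is carried out once, for noiseless and noisy measurements together, with all constants fixed in advance.
\end{itemize}

We keep from \cite{xufan} the plan of showing inductively that the error is $O(\sqrt{\lambda_ks})$ and the gradient-sparsity is $O(s)$. Expanding the square in the denoising inequality is standard in the analysis of IHT \cite{foucart,foucartrauhut}, and the approximation error is treated as noise as in \cite{needelltropp,xufan}. Two auxiliary facts, Lemmas \ref{lem:AE} and \ref{lem:tail}, are known and are also used in \cite{xufan}. We prove them in Appendix \ref{appendix:aux}, so that no step rests on a citation.

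\section{Model and algorithm}\label{sec:model}

Throughout, $G$ is a connected graph on $V=\{1,\ldots,p\}$, $p \geq 3$, with maximum degree $D$, and $\nabla\x=(x_i-x_j)_{(i,j) \in E}$. The error $\e$ is an arbitrary vector.

ITALE has parameters $\gamma \in (0,1)$, $\lambda_{\max}>\lambda_{\min}>0$ and $\eta,\delta>0$. With $\x_0=\0$ and $\lambda_k=\lambda_{\max}\gamma^k$, it computes
\begin{align*}
\a_{k+1}&=\x_k-\eta\A^\T(\A\x_k-\y),\\
\x_{k+1}&=\text{AlphaExpansion}(\a_{k+1},\lambda_k,\delta),
\end{align*}
and it stops when $\lambda_k$ falls below $\lambda_{\min}$.

The subroutine $\text{AlphaExpansion}(\a,\lambda,\delta)$ is a local search for the objective
\[f(\x)=\|\x-\a\|_2^2+2\lambda\|\nabla\x\|_0, \qquad \x \in \Lambda^p.\]
Here $\Lambda=\delta\Z \cap [a_-,a_+]$, where $a_-$ and $a_+$ are the smallest and largest entries of $\a$, rounded to the nearest point of $\delta\Z$ as in \cite{fanguan}. An expansion move overwrites any set of coordinates by a single value $\alpha \in \Lambda$. The subroutine finds the best move for each $\alpha$ by a minimum cut, and returns a vector at which no move lowers $f$. As in \cite{xufan}, only the following property of the output is used. It is due to \cite{boykovetal}; see also \cite{fanguan}.

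\begin{lemma}\label{lem:AE}
The output $\hat\x$ of $\mathrm{AlphaExpansion}(\a,\lambda,\delta)$ lies in $(\delta\Z)^p$, and for every $\x \in (\delta\Z)^p$,
\[\|\hat\x-\a\|_2^2+2\lambda\|\nabla\hat\x\|_0 \leq \|\x-\a\|_2^2+4\lambda\|\nabla\x\|_0.\]
Equivalently, after expanding the square,
\begin{equation}\label{eq:AE}
\|\hat\x-\x\|_2^2+2\lambda\|\nabla\hat\x\|_0 \leq 2\langle \hat\x-\x,\,\a-\x\rangle+4\lambda\|\nabla\x\|_0.
\end{equation}
\end{lemma}

\section{Recovery guarantees}\label{sec:theory}

We first state the assumption on the design and two of its consequences. We then state the theorems of \cite{xufan}, with explicit constants, and prove them together.

\subsection{cRIP condition}

\begin{definition}\label{def:RIP}
Fix $\kappa \geq 0$ and a nonnegative, nondecreasing, concave function $\rho$ on $(0,\infty)$. A matrix $\A$ has the $(\kappa,\rho)$-{\bf cRIP} if, for all real $m \geq 1$ and all $\w \in \R^p$ with $\|\nabla\w\|_0 \leq m$,
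\begin{equation}\label{eq:RIP}
\big|\,\|\A\w\|_2-\|\w\|_2\,\big| \leq \big(\kappa+\sqrt{\rho(m)}\big)\|\w\|_2.
\end{equation}
\end{definition}

This is \cite[Definition 3.1]{xufan}, written so that it includes constant vectors.\footnote{The wording in \cite{xufan} omits constant $\w$, although the proofs there apply the bound to them. We use (\ref{eq:RIP}) only for $m \geq \|\nabla\x\|_0$, where $\x$ is the comparison vector in the theorems. If $\x$ is not constant, the bound for $\1$ follows from that for $\1+\epsilon\x$ as $\epsilon \to 0$, so nothing has been added. If $\x$ is constant, the theorems are false without this reading: take the complete graph with $p$ large, $\A=\0$, $\rho(m)=m/(p-1)$ and $\x=\x_*=\delta\1$.} Concavity and nonnegativity of $\rho$ will be used only through
\begin{equation}\label{eq:concave}
\rho(bs) \leq b\rho(s) \qquad \text{for } b,s \geq 1.
\end{equation}

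The next lemma is the key step. It does not require $\tau$ to be small.

\begin{lemma}\label{lem:key}
Let $\u,\v \in \R^p$ and $\tau \geq 0$. If $\big|\|\A\w\|_2-\|\w\|_2\big| \leq \tau\|\w\|_2$ for all $\w \in \operatorname{span}(\u,\v)$, then (\ref{eq:key}) holds.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $(\w_i)$ of $\operatorname{span}(\u,\v)$ that diagonalizes the quadratic form $\|\A\w\|_2^2$, and let $u_i,v_i$ be the coordinates of $\u,\v$ in this basis. The numbers $\sigma_i=\|\A\w_i\|_2$ satisfy $|1-\sigma_i| \leq \tau$ and $\sum_i \sigma_i^2v_i^2=\|\A\v\|_2^2$. By Cauchy--Schwarz,
\[\langle \u,\v\rangle-\langle \A\u,\A\v\rangle=\sum_i (1-\sigma_i)u_i \cdot (v_i+\sigma_iv_i) \leq \tau\|\u\|_2\big(\|\v\|_2+\|\A\v\|_2\big). \qedhere\]
\end{proof}

For signals that are only approximately gradient-sparse, we also need the graph form \cite[Lemma A.1]{xufan} of \cite[Proposition 3.5]{needelltropp}.

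\begin{lemma}\label{lem:tail}
If $\A$ has the $(\kappa,\rho)$-cRIP, then for every $\h \in \R^p$ and integer $s \geq 1$,
\[\|\A\h\|_2 \leq \big(1+\kappa+\sqrt{D\rho(s)}\big)\big(\|\h\|_2+\|\h\|_1/\sqrt{s}\big).\]
\end{lemma}

\subsection{Recovery error bounds}

Both theorems assume that $\sqrt\eta\,\A$ has the $(\kappa,\rho)$-cRIP and that, with $t=1-4\kappa-2\kappa^2$,
\begin{equation}\label{eq:params}
0 \leq \kappa<\sqrt{3/2}-1, \qquad (1-t/4)^2<\gamma<1, \qquad \lambda_{\max}>\|\x_*\|_2^2.
\end{equation}
The first condition ensures that $t \in (0,1]$.

\begin{theorem}[Exact recovery \cite{xufan}]\label{thm:noiseless}
Let $\e=\0$, $\x_* \in (\delta\Z)^p$ and $s_*=\max(\|\nabla\x_*\|_0,1)$. If $\rho(s_*) \leq (t/14)^4$, then every iterate obeys
\[\|\x_k-\x_*\|_2 \leq \frac{14}{t}\sqrt{\lambda_{\max}s_*}\cdot\gamma^{k/2},\]
and $\x_k=\x_*$ as soon as the right side is less than $\delta$.
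\end{theorem}

For general $\x_*$ and $\e$, we associate to a comparison vector $\x \in (\delta\Z)^p$ the quantities
\begin{equation}\label{eq:E}
s=\max(\|\nabla\x\|_0,1), \qquad
\cE(\x)=\big(1+\sqrt{D\rho(s)}\big)\Big(\|\x-\x_*\|_2+\frac{\|\x-\x_*\|_1}{\sqrt s}\Big)+\sqrt\eta\,\|\e\|_2.
\end{equation}

\begin{theorem}[Robust recovery \cite{xufan}]\label{thm:oracle}
Fix any $C \geq 1$, and let $\x \in (\delta\Z)^p$ satisfy $\rho(s) \leq (t/14)^4$ and $\lambda_{\max} \geq C\cE(\x)^2/s \geq \lambda_{\min}$. If $k_*$ is the largest index with $\lambda_{k_*} \geq C\cE(\x)^2/s$, then
\[\|\x_{k_*}-\x_*\|_2 \leq \frac{20\sqrt C}{t}\,\cE(\x).\]
\end{theorem}

Both follow at once from the next proposition, which does not assume (\ref{eq:params}).

\begin{proposition}\label{prop:main}
Let $\sqrt\eta\,\A$ have the $(\kappa,\rho)$-cRIP. Let $\x \in (\delta\Z)^p$, with $s$ and $\cE(\x)$ as in (\ref{eq:E}), and let $R>0$. Suppose that
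\begin{equation}\label{eq:R}
4\kappa+2\kappa^2+10/R \leq \sqrt\gamma, \qquad \rho(s) \leq R^{-4}, \qquad \lambda_{\max}s \geq \|\x_*\|_2^2.
\end{equation}
Write $s_k=\|\nabla\x_k\|_0$. Then, as long as $\lambda_ks \geq \cE(\x)^2$,
\[Q_k \equiv \left(1+\frac{\|\x_k-\x\|_2^2}{\lambda_ks}+\frac{2s_k}{s}\right)^{1/2} \leq R.\]
\end{proposition}

\begin{proof}
Multiplying $\A,\y,\e$ by $\sqrt\eta$, we may take $\eta=1$. From (\ref{eq:R}) and $\gamma<1$ we get $\kappa<1/4$ and $R>\sqrt\gamma R \geq 10$. For $k=0$ we have $\|\x\|_2 \leq \|\x_*\|_2+\cE(\x) \leq 2\sqrt{\lambda_0s}$, so $Q_0 \leq \sqrt5<R$.

If the claim fails, there is therefore a $k$ with $\lambda_ks \geq \cE(\x)^2$ and $Q_k \leq R<Q \equiv Q_{k+1}$. Set
\[\u=\frac{\x_{k+1}-\x}{\sqrt{\lambda_ks}}, \qquad \v=\frac{\x_k-\x}{\sqrt{\lambda_ks}}, \qquad \z=\frac{\A(\x_*-\x)+\e}{\sqrt{\lambda_ks}},\]
so that $(\a_{k+1}-\x)/\sqrt{\lambda_ks}=\v-\A^\T\A\v+\A^\T\z$. The definitions of $Q_{k+1}$ and $Q_k$ give $\|\u\|_2 \leq \sqrt\gamma\,Q$ and $\|\v\|_2 \leq R$. Lemma \ref{lem:tail} gives $\|\z\|_2 \leq (1+\kappa)\cE(\x)/\sqrt{\lambda_ks} \leq 5/4$.

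Since $\|\nabla\v\|_0 \leq s+s_k \leq R^2s$, we have $\|\A\v\|_2 \leq (1+\kappa+1/R)R$ by (\ref{eq:RIP}) and (\ref{eq:concave}). Hence
\begin{equation}\label{eq:H}
H \equiv \|\v\|_2+\|\A\v\|_2+\|\z\|_2 \leq (2+\kappa)R+9/4 \leq 5R/2.
\end{equation}
Likewise, every $\w \in \operatorname{span}(\u,\v)$ has $\|\nabla\w\|_0 \leq s+s_k+s_{k+1} \leq (R^2+Q^2)s/2 \leq Q^2s$. So Lemma \ref{lem:key} applies with $\tau=\kappa+Q/R^2$, and $\|\A\u\|_2 \leq (1+\tau)\|\u\|_2$. Using first (\ref{eq:AE}), divided by $\lambda_ks$, and then these two facts,
\begin{align*}
\gamma Q^2 \leq 1+\|\u\|_2^2+2s_{k+1}/s
&\leq 5+2\big(\langle\u,\v\rangle-\langle\A\u,\A\v\rangle+\langle\A\u,\z\rangle\big)\\
&\leq 5+2\|\u\|_2\big(\tau H+\|\z\|_2\big).
\end{align*}
Divide by $\sqrt\gamma\,Q \geq \max(10,\|\u\|_2)$, and apply (\ref{eq:H}) and $R<Q$:
\[\sqrt\gamma\,Q \leq 3+2\kappa H+\frac{2HQ}{R^2} \leq 5+(4\kappa+2\kappa^2)R+\frac{5Q}{R}<\Big(4\kappa+2\kappa^2+\frac{10}{R}\Big)Q.\]
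This contradicts (\ref{eq:R}).
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:noiseless} and \ref{thm:oracle}]
Take $R=14/t$. Then $4\kappa+2\kappa^2+10/R=1-2t/7<1-t/4<\sqrt\gamma$, so (\ref{eq:R}) holds.

For Theorem \ref{thm:noiseless}, take $\x=\x_*$. Then $\cE(\x)=0$, so $\|\x_k-\x_*\|_2 \leq R\sqrt{\lambda_ks_*}$ for every $k$. Exact recovery follows because distinct points of $(\delta\Z)^p$ are at distance at least $\delta$.

For Theorem \ref{thm:oracle}, the choice of $k_*$ gives $\cE(\x)^2 \leq \lambda_{k_*}s<C\cE(\x)^2/\gamma$. Since $\sqrt\gamma>3/4$,
\[\|\x_{k_*}-\x_*\|_2 \leq R\sqrt{\lambda_{k_*}s}+\|\x-\x_*\|_2 \leq \Big(\frac{56\sqrt C}{3t}+1\Big)\cE(\x) \leq \frac{20\sqrt C}{t}\,\cE(\x). \qedhere\]
\end{proof}

\section{Conclusion}

Once the isometry constant enters linearly, the denoising inequality controls the error and the gradient-sparsity of an ITALE iterate in one step. Proposition \ref{prop:main} also allows faster decay of the penalty than (\ref{eq:params}). Any $\gamma \in ((4\kappa+2\kappa^2)^2,1)$ is admissible, with $R=10/(\sqrt\gamma-4\kappa-2\kappa^2)$. For $\kappa=0$ this is every $\gamma \in (0,1)$.

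The threshold for $\kappa$, on the other hand, cannot be raised. Take $\kappa>\sqrt{3/2}-1$, $\A=(1+\kappa)\I$, $\rho=0$, $\eta=1$, $\e=\0$ and $\x_*=\delta\1$. If $\x_k \neq \x_*$ is a constant grid vector, as $\x_0$ is, then $\a_{k+1}-\x_*=-(2\kappa+\kappa^2)(\x_k-\x_*)$ is constant with entries of magnitude greater than $\delta/2$. Lemma \ref{lem:AE} forces $\x_{k+1}$ to be a constant grid vector nearest to $\a_{k+1}$, so $\x_{k+1} \neq \x_*$. Thus the iterates never reach $\x_*$.

\appendix

\section{Proofs of auxiliary lemmas}\label{appendix:aux}

Neither argument here is new. The first is the summation over expansion moves from \cite{boykovetal}, and the second is a standard use of duality.

\begin{proof}[Proof of Lemma \ref{lem:AE}]
Clipping the entries of $\x$ to $[a_-,a_+]$ increases neither $\|\x-\a\|_2$ nor $\|\nabla\x\|_0$, so assume $\x \in \Lambda^p$. For each $\alpha \in \Lambda$, consider the move that overwrites $\hat\x$ by $\alpha$ on $\{i:x_i=\alpha\}$. Each move changes $f$ by a nonnegative amount, and we sum these changes over $\alpha$.

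Every vertex is overwritten by exactly one move, so the quadratic term contributes $\|\x-\a\|_2^2-\|\hat\x-\a\|_2^2$. For an edge $(i,j)$, let $b=1$ if $\hat x_i \neq \hat x_j$, and $b=0$ otherwise. If $x_i=x_j$, then one move touches the edge, and it changes this indicator by $-b$. If $x_i \neq x_j$, then two moves touch it, for a total change of at most $2(1-b) \leq 2-b$. Therefore
\[0 \leq \|\x-\a\|_2^2-\|\hat\x-\a\|_2^2+2\lambda\big(2\|\nabla\x\|_0-\|\nabla\hat\x\|_0\big). \qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $L=1+\kappa+\sqrt{D\rho(s)}$. A vector with at most $s$ nonzero entries has gradient-sparsity at most $Ds$. By (\ref{eq:RIP}) and (\ref{eq:concave}), any matrix formed from at most $s$ columns of $\A$ thus has operator norm at most $L$. Pick a unit vector $\b$ with $\|\A\h\|_2=\langle\b,\A\h\rangle$, set $\g=\A^\T\b$, and let $T$ index the $\min(s,p)$ entries of $\g$ of largest magnitude. Then $\|\g_T\|_2 \leq L$, and hence $|g_i| \leq L/\sqrt s$ for $i \notin T$. It follows that $\|\A\h\|_2=\langle\g,\h\rangle \leq L\|\h\|_2+L\|\h\|_1/\sqrt s$.
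\end{proof}

\begin{thebibliography}{XFN20}

\bibitem[BD09]{blumensathdavies}
T.~Blumensath and M.~E. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 27(3):265--274, 2009.

\bibitem[BVZ01]{boykovetal}
Y.~Boykov, O.~Veksler, and R.~Zabih. Fast approximate energy minimization via graph cuts. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 23(11):1222--1239, 2001.

\bibitem[FG18]{fanguan}
Z.~Fan and L.~Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. \emph{Ann. Statist.}, 46(6B):3217--3245, 2018.

\bibitem[Fou11]{foucart}
S.~Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM J. Numer. Anal.}, 49(6):2543--2563, 2011.

\bibitem[FR13]{foucartrauhut}
S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem[JJL17]{jiaoetal}
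Y.~Jiao, B.~Jin, and X.~Lu. Iterative soft/hard thresholding with homotopy continuation for sparse recovery. arXiv:1704.03121, 2017.

\bibitem[Nda20]{ndaoud}
M.~Ndaoud. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236, 2020.

\bibitem[NT09]{needelltropp}
D.~Needell and J.~A. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.}, 26(3):301--321, 2009.

\bibitem[TAG24]{traonmilinetal}
Y.~Traonmilin, J.-F. Aujol, and A.~Guennec. Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607, 2024.

\bibitem[WS15]{weinmannstorath}
A.~Weinmann and M.~Storath. Iterative Potts and Blake--Zisserman minimization for the recovery of functions with discontinuities from indirect measurements. \emph{Proc. R. Soc. A}, 471:20140638, 2015.

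\bibitem[XF19]{xufan}
S.~Xu and Z.~Fan. Iterative Alpha Expansion for estimating gradient-sparse signals from linear measurements. arXiv:1905.06097, 2019. Published in \emph{J. R. Stat. Soc. Ser. B}, 83:271--292, 2021. Our numbering and comparisons refer to the arXiv version.

\bibitem[XFN20]{xufannegahban}
S.~Xu, Z.~Fan, and S.~Negahban. Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. In \emph{Conference on Learning Theory}, PMLR 125:3683--3708, 2020.

\end{thebibliography}

\end{document}
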